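# Private Learning in One Round with Faulty Workers via Bucketing

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted server can privately learn any class of $D$ hypotheses from $O(\log D)$ workers. Under local differential privacy, polynomially many in $D$ can be needed. Correlated randomness closes this gap without a trusted server and with one message per worker, provided that every message arrives. We ask what remains possible when a fraction $p$ of the workers drop out or are Byzantine. For a fixed privacy level and excess error $\alpha$, we show that the worst-case number of workers is $D^{\Theta(p/\alpha)}$, up to factors polynomial in $\log D$ and $1/\alpha$. Our protocols use random bucketing, and cover agnostic learning with Byzantine workers who collude with the server. The lower bound holds for every one-round protocol, already for noiseless parities and random dropouts. In particular, at fixed accuracy, polylogarithmically many workers suffice if and only if $p=O(\log\log D/\log D)$.

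## 1 Introduction

Workers in federated learning often do not trust the server with their data. They can randomize their own messages, as in local differential privacy, but this may increase the sample complexity exponentially (Kasiviswanathan et al., 2011). An alternative is to correlate their randomness in advance, so that the messages reveal only a private aggregate. When all workers respond, this simulates any trusted-server algorithm in a single round (Feige et al., 1994).

In practice some workers fail. Secure aggregation recovers by running additional rounds (Bonawitz et al., 2017). Recent correlated-noise protocols avoid those rounds (Vithana et al., 2024; Allouah et al., 2025), but the quantity they compute in a round is a mean. The basic learning question has remained open: *how many workers does a fault-tolerant one-round protocol need to learn a class of $D$ hypotheses?* To our knowledge, the available bounds were the central lower bound of order $\log D$ and the local upper bound of order $D\log D$.

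We determine the order of the exponent using bucketing, which Karimireddy, He and Jaggi (2022) developed for Byzantine-robust optimization. Our contributions are as follows.

- We identify the *pruning attack*. The server discards selected messages, and so obtains many honest-looking executions from a single one.
- We show that bucketing turns any private algorithm on $m$ records into a dropout-tolerant protocol on $O(me^{4pm})$ workers. For realizable learning, the resulting exponent of $D$ is $O(p/\alpha)$.
- For agnostic learning that reduction only gives $O(p/\alpha^2)$. We recover $O(p/\alpha)$ with buckets that survive internal faults. This protocol also withstands Byzantine workers and collusion.
- We prove a matching lower bound on the exponent. As a special case, learning $d$-bit parities under the uniform distribution needs $2^{\Omega(pd)}$ workers, whatever the correlated randomness.

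**Setup and notations.** A *one-round protocol* starts with a setup that draws $(R_0,\dots,R_n)$ from an arbitrary joint distribution, independently of the data. Worker $i$ holds a record $x_i$ and sends $M_i=\mathrm{Enc}_i(x_i,R_i)$, where $R_i$ includes its private coins. If the workers in $S$ respond, the server outputs $\mathrm{Dec}(R_0,S,(M_i)_{i\in S})$.

The protocol is *$(\varepsilon,\delta)$-private* if the view $V=(R_0,M_1,\dots,M_n)$ satisfies
$$\Pr[V(x)\in E]\le e^{\varepsilon}\Pr[V(x')\in E]+\delta$$
for all events $E$ and all datasets $x,x'$ that differ in one record.

For learning, the records are iid labeled examples and $\mathcal H$ is a class of $D\ge2$ binary classifiers. An *$\alpha$-accurate learner* returns $\hat h$ with $\mathrm{err}(\hat h)\le\min_{h\in\mathcal H}\mathrm{err}(h)+\alpha$ with probability at least $9/10$. In the *realizable* case this is required only when the minimum is zero. In the *agnostic* case it is required for every distribution.

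**Fault model.** An unknown set $\mathcal B$ of at most $pn$ workers is fixed before the setup, and accuracy must hold for every such set. Under *dropouts*, these workers send nothing. *Byzantine* workers send arbitrary messages, which may depend on all records, their own $R_i$, and the honest messages.

A private protocol is *collusion-proof* if workers outside $\mathcal B$ keep their privacy guarantee when $(R_i)_{i\in\mathcal B}$ is added to the view. Our lower bound assumes only dropouts and no collusion.

## 2 Related work

**Bucketing.** Karimireddy et al. (2022) average random groups of workers before aggregating. Larger groups resemble the population more closely, but are more likely to contain a fault. Both of our protocols are built around this tradeoff. Related devices include sample-and-aggregate (Nissim et al., 2007), resampling until a sample is uncorrupted (Kearns and Li, 1993), and secure aggregation within buckets (Zhu et al., 2022).

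**Private learning.** In the central model, the exponential mechanism learns finite classes from a number of samples logarithmic in $D$ (McSherry and Talwar, 2007; Kasiviswanathan et al., 2011). Non-interactive local selection needs order $D\log D$ (Ullman, 2018).

Cheu and Ullman (2021) and Nissim and Yan (2021) prove exponential lower bounds for parities in the robust shuffle model. There, robustness means that *privacy* survives dropouts, whereas we require that *accuracy* does. Their bounds do not cover correlated randomness, and our protocols beat them when $p/\alpha$ is small. From Cheu and Ullman we borrow the idea of combining a worker-by-worker hybrid argument with orthogonality.

**Untrusted servers.** Vithana et al. (2024) optimize correlated Gaussian noise for mean estimation with dropouts. Allouah et al. (2025) combine correlated noise with Byzantine-robust gradient aggregation. Damgård et al. (2024) perform private selection using several interacting servers.

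**Non-interactive secure computation.** We use the construction of Beimel et al. (2014), recalled in Lemma 2. It is well known that non-interactive protocols let a coalition re-evaluate the function on other inputs (Halevi et al., 2011). Our results quantify what the analogous leakage from dropouts costs in learning.

## 3 Attacks against one-round protocols

### 3.1 Failure without faulty workers

A decoder that tolerates dropouts can also be run when nobody has dropped out.

**Example.** Suppose the decoder returns $\sum_{i\in S}x_i+\xi$ for every large set $S$, with a single noise variable $\xi$. Each answer alone may be private. But the answers for $[n]$ and $[n]\setminus\{i\}$ differ by exactly $x_i$. Privacy must therefore hold for the answers on all subsets jointly.

### 3.2 Pruning attack

Differential privacy allows the server to know every record but one. It can then discard workers according to their records, so that the remaining ones look like an iid sample from a different distribution, with random dropouts. Repeating this gives many executions that all involve the same target worker. On average, these executions must be insensitive to the change of distribution.

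Fix an $(\varepsilon,\delta)$-private protocol, a set $E$ of outputs, and $\pi\in(0,1)$. Let $g(P)$ be the probability that the output lies in $E$ when the records are iid from $P$ and each worker drops out independently with probability $\pi$.

**Lemma 1 (Pruning).** *Let $Q=(1-w)Q'+w\nu$ be a mixture of distributions with $w\le\pi$. Let $\chi_1,\dots,\chi_N$ be $\pm1$-valued functions that have mean zero and are pairwise orthogonal under $\nu$. Put $Q_k=(1-w)Q'+w\,\nu(\cdot\mid\chi_k=1)$. Then*
$$\Big|\frac1N\sum_{k=1}^N g(Q_k)-g(Q)\Big|\le nw\Big(\frac{\sinh\varepsilon}{\sqrt N}+2\delta\Big).$$

Thus a protocol barely notices when a mixture component of weight at most $\pi$ is randomly halved. Section 5.3 applies this repeatedly. The remaining proofs are in the appendices.

## 4 Constructing a private aggregator using bucketing

### 4.1 Sealed tables

The following tool lets a bucket reveal a function of its inputs and nothing else. Let $\Sigma_1,\dots,\Sigma_s$ be finite alphabets, and add a dummy alphabet $\Sigma_0=\{*\}$.

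**Lemma 2 (Sealed tables; after Beimel et al., 2014).** *For any $f:\prod_{j=0}^s\Sigma_j\to\{0,1\}^k$, one can generate random tokens $\tau_{j,b}$, $b\in\Sigma_j$, each of $k\,(\sum_j|\Sigma_j|)\prod_j|\Sigma_j|$ bits, with two properties.*

1. *A fixed procedure computes $f(a)$ from $(\tau_{j,a_j})_{j=0}^s$, without being told $a$ or $f$.*
2. *Fix index sets $I_0,\dots,I_s$. For injections $\phi_j:I_j\to\Sigma_j$, the law of $(\tau_{j,\phi_j(c)})_{j,\,c\in I_j}$ depends on $f$ and $\phi$ only through the function $f\circ\phi$ on $\prod_jI_j$.*

We call $\tau_{0,*}$ the *key*. Taking $I_0=\emptyset$ shows that the other tokens reveal nothing without it.

### 4.2 Bucketing algorithm

Let $\mathcal A$ be an $(\varepsilon,\delta)$-differentially private algorithm on $m$ records, with finite record and output spaces.

> **Algorithm 1. Private learning using bucketing**
>
> 1. **Setup.** Draw $K$ disjoint random buckets of $m$ workers. For each bucket, seal $\mathcal A$ with fresh secret coins. Give each worker the tokens for its coordinate, and give the keys to the server.
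> 2. **Workers.** Send the token for your record.
> 3. **Server.** Evaluate the first bucket whose members all responded.

**Theorem 1.** *Let $p\le1/4$, $\beta\in(0,1)$, $K=\lceil e^{4pm}\ln(1/\beta)\rceil$ and $n\ge2Km$. Algorithm 1 is $(\varepsilon,\delta)$-private. With iid records and at most $pn$ dropouts, its output is within total variation distance $\beta$ of the output of $\mathcal A$ on $m$ iid records.*

*In particular, for $\varepsilon\le1$, every class of $D$ hypotheses has an $(\varepsilon,0)$-private, $\alpha$-accurate realizable learner with*
$$n=O\Big((20D)^{12p/(\alpha\varepsilon)}\,\frac{\log D}{\alpha\varepsilon}\Big).$$

**Remark (Limits of plain bucketing).** Agnostic learning needs $m$ of order $\log D/\alpha^2$ in the worst case. The exponent then becomes $O(p/\alpha^2)$, which gives no improvement over local privacy once $p\gg\alpha^2$. Moreover, one colluding worker lets the server rerun $\mathcal A$ with the same coins on different inputs.

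### 4.3 Buckets that survive faults

To remove both limitations, we stop waiting for a fault-free bucket. A random bucket has nearly the population's mean and nearly its fraction of faults, even when the records are arbitrary. This remains true after each worker applies randomized response (Warner, 1965).

For $a\in\{-1,0,1\}^s$, where $0$ denotes an absent worker, define
$$\hat\mu(a)=\frac12+\frac1{2\gamma s}\sum_j a_j .$$

**Lemma 3 (Buckets are representative).** *Let $\gamma,\Delta\in(0,1]$, $p\le\gamma\Delta/12$ and $q=\lfloor\gamma\Delta s/6\rfloor\ge1$. Fix $x_1,\dots,x_n\in[0,1]$ with mean $\mu$. Draw independent signs $y_i$ with $\mathbb E y_i=\gamma(2x_i-1)$, and a uniformly random bucket $G$ of size $s$. With probability at least $1-3e^{-s\gamma^2\Delta^2/72}$, both of the following hold:*

- *$|G\cap\mathcal B|\le q$;*
- *$|\hat\mu(a)-\mu|\le\Delta$ for every $a$ that differs from $(y_i)_{i\in G}$ in at most $2q+1$ coordinates.*

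Now suppose a sealed table reveals only whether $\hat\mu$ is below a threshold, and refuses inputs with more than $q$ zeros. If $\mu$ is more than $\Delta$ from the threshold, every pruning that the table accepts gives the same answer. Such a test consumes no privacy. It remains to arrange that each worker takes part in very few close tests.

## 5 Private agnostic learning using bucketing

We solve the more general problem of *selection*. Worker $i$ holds an arbitrary loss vector $x_i\in[0,1]^D$. With $\mu_v=\frac1n\sum_i x_{i,v}$, the goal is to find $\hat v$ such that $\mu_{\hat v}\le\min_v\mu_v+\alpha$.

### 5.1 Algorithm description

The server raises a threshold in stages until some candidate falls below it. Three features limit the number of close tests per worker.

First, each candidate gets a small random handicap, which breaks most near-ties. Similar random shifts are used in report-noisy-max and by Miller et al. (2013). Second, the keys for the next stage are available only if every current test says to continue. Third, candidates are assigned to random buckets, so the remaining near-ties rarely share a worker.

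For integers $r,J\ge1$, set
$$\gamma=\frac{\varepsilon}{3r},\qquad \Delta=\frac{\alpha}{3J},\qquad s=\Big\lceil\frac{72\ln(12D/\delta)}{\gamma^2\Delta^2}\Big\rceil,\qquad q=\Big\lfloor\frac{\gamma\Delta s}{6}\Big\rfloor,$$
$$L=D^{1/J},\qquad K=\lfloor n/s\rfloor,\qquad T=\lceil1/\Delta\rceil+J+1 .$$

> **Algorithm 2. Private selection with Byzantine workers**
>
> **Setup.**
> 1. Draw $K$ disjoint random buckets of size $s$. Independently for each $v\in[D]$, choose one of them uniformly as $G_v$, and draw a handicap $\ell_v\in[J]$ with $\Pr[\ell_v\le j]=L^{j-J}$. These choices are public.
> 2. Let $\kappa_{T+1}$ be the empty string. For $t=T,\dots,1$, split $\kappa_{t+1}$ into uniformly random shares $\sigma_{t,1},\dots,\sigma_{t,D}$ whose XOR is $\kappa_{t+1}$. For each $v$, independently seal the following function on $\{-1,0,1\}^{G_v}$, with outputs padded to equal length:
> $$f_{t,v}(a)=\begin{cases}\textsf{abort}&\text{if } a \text{ has more than } q \text{ zeros},\\ \textsf{stop}&\text{otherwise, if } \hat\mu(a)+\ell_v\Delta\le t\Delta,\\ (\textsf{continue},\sigma_{t,v})&\text{otherwise.}\end{cases}$$
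> Let $\kappa_t$ be the concatenation of these $D$ keys.
> 3. Give the server $\kappa_1$ and all tokens for the symbol $0$. For each $v$, $i\in G_v$ and sign $b$, give worker $i$ the *bundle* of its $T$ tokens for $b$, with an authentication tag.
>
> **Worker $i$.** For each $v$ with $i\in G_v$, draw an independent sign $y_{i,v}$ of mean $\gamma(2x_{i,v}-1)$. Send the corresponding bundle and tag.
>
> **Server.** Replace missing or wrongly tagged bundles by the tokens for $0$. For $t=1,2,\dots$, evaluate all tables of stage $t$. If some $f_{t,v}$ returns $\textsf{stop}$, output $v$. Otherwise reconstruct $\kappa_{t+1}$ and proceed. If this is impossible, output an arbitrary candidate.

The tag of a bundle is its image under a hash function $F_{i,v}$ known only to the server (Wegman and Carter, 1981). These functions are drawn independently from a 3-wise independent family with range size at least $4nD/\delta$.

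### 5.2 Learning rates

Write $z_v=\mu_v+\ell_v\Delta$ and $z^\star=\min_v z_v$. Call $v$ a *contender* if $z_v<z^\star+3\Delta$.

**Lemma 4 (Few contenders per worker).** *For any dataset, worker $i$ and $\Lambda>0$, the probability that $i\in G_v$ for more than $r$ contenders $v$ is at most*
$$e^{-\Lambda}+\big(L^3(\Lambda+1)/K\big)^{r+1}.$$

**Theorem 2.** *Let $\varepsilon,\alpha\in(0,1]$ and $\delta\in(0,1)$. Suppose that $p\le\alpha\varepsilon/(108\,rJ)$ and*
$$n\ \ge\ s\,\Big\lceil D^{3/J}\,\big(1+\ln(4/\delta)\big)\,(4/\delta)^{1/(r+1)}\Big\rceil .$$
*Then Algorithm 2 is $(\varepsilon,\delta)$-private and collusion-proof. On every dataset, with at most $pn$ Byzantine workers, it returns $\hat v$ with $\mu_{\hat v}\le\min_v\mu_v+\alpha$ with probability at least $1-\delta$.*

When $\delta$ is inverse polynomial in $n$, a constant $r$ suffices. Taking $J$ of order $\alpha\varepsilon/p$ then gives the exponent $O(p/(\alpha\varepsilon))$.

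**Remark (Communication).** Token lengths grow by a factor $D\,2^{O(s)}$ per stage. For fixed $r,J,\alpha,\varepsilon$, messages therefore have length polynomial in $D/\delta$ and $\log n$. The degree is large, and we have not tried to reduce it.

### 5.3 Lower bounds and the challenge of dropouts

Consider the $D=2^d$ parities $h_u(a)=\langle a,u\rangle$ on $\mathbb F_2^d$. Let $\mathcal U_\alpha$ be the distribution that draws $a$ uniformly with probability $4\alpha$, and sets $a=0$ otherwise. Note that $\mathcal U_{1/4}$ is the uniform distribution.

**Theorem 3.** *Let $d\ge5$, $\alpha\in(0,1/4]$, $p\in(0,1)$, $\varepsilon>0$ and $\delta\le1/(100n^2)$. Suppose an $(\varepsilon,\delta)$-private one-round protocol is an $\alpha$-accurate realizable learner for parities under $\mathcal U_\alpha$, and tolerates $pn$ dropouts. Its output may be any classifier. Then*
$$n\ \ge\ \frac{2^{b/2}}{24\,\alpha\sinh\varepsilon},\qquad\text{where } b=\Big\lfloor\frac{d-5}{\lceil40\alpha/p\rceil}\Big\rfloor .$$

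The proof splits the uniform part of $\mathcal U_\alpha$ into about $\alpha/p$ identical components. Lemma 1 lets us shrink each component to a random $b$-dimensional subspace without the protocol noticing. After that, the examples no longer span $\mathbb F_2^d$, and learning is impossible.

Theorems 2 and 3 answer the question from the introduction.

**Corollary (Matching exponents).** *Fix $\varepsilon\in(0,1]$ and $c\ge2$. Let $n^\star(D,\alpha,p)$ be the least $n$ for which every class of at most $D$ hypotheses has an $\alpha$-accurate, $(\varepsilon,n^{-c}/100)$-private one-round learner tolerating $pn$ faults. There are $c_1,C_1>0$, depending only on $\varepsilon$ and $c$, such that for $D\ge3$, $\alpha\le1/4$ and $0<p\le c_1\alpha$,*
$$c_1\,D^{\,p/(82\alpha)}\ \le\ n^\star(D,\alpha,p)\ \le\ D^{\,C_1p/\alpha}\Big(\frac{\ln D}{\alpha}\Big)^{C_1}.$$
*This holds for realizable or agnostic learning, for dropouts or Byzantine faults, and with or without collusion.*

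### 5.4 Circumventing the lower bound using a second round

The pruning attack needs the server to be able to decode many subsets. A second round can restrict it to one, as in secure aggregation. We record this standard observation for comparison.

**Proposition.** *Let $\mathcal A$ be as in Section 4.2, $n\ge2m$ and $p\le1/2$. There is a two-round protocol that tolerates $pn$ dropouts in total, evaluates $\mathcal A$ on $m$ of the records, and is $(\varepsilon,\delta)$-private against a non-colluding server that follows the protocol.*

*Proof.* Seal $\mathcal A$ independently for every set of $m$ workers, and give all keys to every worker. In round one, workers send their tokens. The server names the first $m$ responders. In round two, any surviving worker returns the key for that set. By Lemma 2, the view is a post-processing of one output of $\mathcal A$. ∎

At a constant dropout rate, uniform parities thus need $2^{\Theta(d)}$ workers in one round and $O(d)$ in two.

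## 6 Conclusion

With arbitrary correlated randomness, the cost of one-round private learning is governed by the ratio of the fault rate to the target error. Bucketing attains the right order of the exponent, even for agnostic learning with colluding Byzantine workers.

Our bounds match for fixed $\varepsilon$ and inverse-polynomial $\delta$. They do not determine the constant in the exponent, its behavior as $\varepsilon\to0$, or the agnostic rate under pure privacy. The protocols also assume a trusted setup and a faulty set chosen before that setup. Making them practical remains open.

## References

- Y. Allouah, R. Guerraoui, J. Stephan. Towards trustworthy federated learning with untrusted participants. ICML, 2025.
- A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, A. Paskin-Cherniavsky. Non-interactive secure multiparty computation. CRYPTO, 2014.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
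- A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
- I. Damgård, H. Keller, B. Nelson, C. Orlandi, R. Pagh. Differentially private selection from secure distributed computing. WWW, 2024.
- U. Feige, J. Kilian, M. Naor. A minimal model for secure computation. STOC, 1994.
- S. Halevi, Y. Lindell, B. Pinkas. Secure computation on the web: computing without simultaneous interaction. CRYPTO, 2011.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM J. Comput., 1993.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
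- G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
- K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
- K. Nissim, C. Yan. The sample complexity of distribution-free parity learning in the robust shuffle model. arXiv, 2021.
- J. Ullman. Tight lower bounds for locally differentially private selection. arXiv, 2018.
- S. Vithana, V. R. Cadambe, F. P. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289, 2024.
- S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. JASA, 1965.
- M. N. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. JCSS, 1981.
- B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, M. I. Jordan. Byzantine-robust federated learning with optimal statistical rates and privacy guarantees. arXiv:2205.11765, 2022.

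## A Implementing the pruning attack (Proof of Lemma 1)

Let $g_{k,i}$ be the probability of an output in $E$ when workers $1,\dots,i$ draw from $Q_k$, the others draw from $Q$, and dropouts occur independently at rate $\pi$. Then $g_{k,0}=g(Q)$ and $g_{k,n}=g(Q_k)$. Fix $i$.

**One dataset and $N$ subsets.** We generate a dataset together with sets $S_1,\dots,S_N$, independently across workers and independently of the setup. Each worker $j<i$ falls into one of three cases.

- With probability $2w(1-\pi)$, draw $x_j\sim\nu$ and include $j$ in $S_k$ exactly when $\chi_k(x_j)=1$.
- With probability $(1-w)(1-\pi)$, draw $x_j\sim Q'$ and include $j$ in every $S_k$.
- Otherwise, assign a fixed record and include $j$ in no $S_k$.

The last probability is $\pi-w+w\pi\ge0$. For each fixed $k$, we have $\nu(\chi_k=1)=1/2$. So $j\in S_k$ with probability $1-\pi$, and given this event, $x_j\sim Q_k$.

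Each worker $j>i$ draws from $Q$. It belongs to all the sets with probability $1-\pi$, and otherwise to none. Worker $i$ holds $Z\sim\nu$ and belongs to all the sets.

Run the protocol once. Let $c_k\in\{0,1\}$ indicate that decoding the messages of $S_k$ gives an output in $E$. This output does not involve the records outside $S_k$.

The hybrids $g_{k,i}$ and $g_{k,i-1}$ differ only when worker $i$ responds, and $Q_k-Q=w\chi_k\nu$ as signed measures. Hence
$$\frac1N\sum_k(g_{k,i}-g_{k,i-1})=(1-\pi)\,w\,\mathbb E\Psi,\qquad \Psi=\frac1N\sum_k\chi_k(Z)\,c_k\in[-1,1].$$

**Applying privacy.** Define $\Psi_0$ in the same way, except that worker $i$ runs the protocol on a fixed record in place of $Z$. The $c_k$ are then independent of $Z$. Thus $\mathbb E\Psi_0=0$, and orthogonality gives $\mathbb E\Psi_0^2\le1/N$. The positive and negative parts of $\Psi_0$ therefore satisfy
$$\mathbb E\Psi_0^+=\mathbb E\Psi_0^-\le\frac1{2\sqrt N}.$$

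Condition on $Z$, the other records, and the sets $S_k$. Then $\Psi$ and $\Psi_0$ are the same function of the view, evaluated on neighboring datasets. Integrating the privacy inequality over level sets, and then removing the conditioning, gives
$$e^{-\varepsilon}\,\mathbb E\Psi_0^\pm-\delta\ \le\ \mathbb E\Psi^\pm\ \le\ e^{\varepsilon}\,\mathbb E\Psi_0^\pm+\delta .$$
Therefore $|\mathbb E\Psi|\le\sinh(\varepsilon)/\sqrt N+2\delta$. Summing over $i$ proves the lemma. ∎

## B Constructing a private aggregator using bucketing

### B.1 Supporting lemmas

**Proof of Lemma 2.** We handle output bits independently, so assume $k=1$. Let $M=\sum_j|\Sigma_j|$. Independently for each input $a$, draw $M$ vectors $e^a_{j,b}\in\mathbb F_2^M$, uniformly subject to the following condition.

- If $f(a)=0$, they are linearly independent.
- If $f(a)=1$, their only nontrivial linear relation is $\sum_j e^a_{j,a_j}=0$.

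Choose one secret uniform ordering of the inputs $a$. The token $\tau_{j,b}$ lists the vectors $e^a_{j,b}$ in that order.

Given the tokens for $a'$, add them position by position. The sum at the position of $a$ is zero exactly when $a=a'$ and $f(a)=1$. So $f(a')=1$ exactly when some sum is zero, which proves the first property.

For the second, consider the vectors for a fixed $a$ that appear in the tokens selected by $\phi$. Their law is invariant under $GL_M(\mathbb F_2)$. This group acts transitively on indexed families with a given space of linear relations, so the law is determined by that space.

The space is trivial unless $f(a)=1$ and $a=\phi(c)$ for some $c\in\prod_jI_j$. In that case it is spanned by the relation on the indices $(j,c_j)$. After the random ordering, the joint law thus depends only on $\{c:f(\phi(c))=1\}$. ∎

**Proof of Lemma 3.** We use Theorem 4 of Hoeffding (1963): the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

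Apply it to the exponential function and the population $(\ln\mathbb E e^{\lambda y_i})_{i\in[n]}$. The moment generating function of $\sum_{i\in G}y_i$ is then at most that of a sum of $s$ iid signs of mean $\gamma(2\mu-1)$. Hoeffding's bound gives
$$\Pr\big[|\hat\mu(y_G)-\mu|>\Delta/2\big]\le2e^{-s\gamma^2\Delta^2/2}.$$
Likewise, since $p\le\gamma\Delta/12$,
$$\Pr\big[|G\cap\mathcal B|>\gamma\Delta s/6\big]\le e^{-2s(\gamma\Delta/12)^2}=e^{-s\gamma^2\Delta^2/72}.$$
Finally, changing one coordinate moves $\hat\mu$ by at most $1/(\gamma s)$. Changing $2q+1\le3q$ coordinates moves it by at most $\Delta/2$. ∎

### B.2 Proof of Theorem 1

Fix the buckets. By Lemma 2 with singleton sets $I_j$, the view is a post-processing of independent runs of $\mathcal A$ on disjoint sets of records. It is therefore $(\varepsilon,\delta)$-private.

Now draw the $Km\le n/2$ bucket members one at a time. Given the past, each is faulty with probability at most $2p\le1/2$. Each bucket is thus fault-free with conditional probability at least $(1-2p)^m\ge e^{-4pm}$. All $K$ buckets fail with probability at most $\beta$. The choice of the first complete bucket is independent of the records, which proves the total variation claim.

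For realizable learning, replace each example by its loss vector in $\{0,1\}^D$. Let $\mathcal A$ be the exponential mechanism, which gives weight $e^{-\varepsilon k/2}$ to a hypothesis with $k$ mistakes. The target has weight $1$. A fixed hypothesis with error above $\alpha$ is therefore chosen with probability at most its expected weight, which is at most
$$\big(1-\alpha(1-e^{-\varepsilon/2})\big)^m\le e^{-\alpha\varepsilon m/3}.$$
Take $m=\lceil3\ln(20D)/(\alpha\varepsilon)\rceil$ and $\beta=1/20$, and apply a union bound. ∎

## C Analysis of private selection

### C.1 Proof of Lemma 4

Let $F(z)=\Pr[\ell_v\le z]$. For $z\ge1$ we have $F(z+3)\le L^3F(z)$. For $z<1$ we have $F(z+3)\le L^{3-J}=L^3/D$. Hence $\lambda(z)=\sum_v\Pr[z_v\le z]$ satisfies
$$\lambda(z+3\Delta)\le L^3(\lambda(z)+1)\qquad\text{for all } z.$$

Suppose $D\ge\Lambda$. Define $z_0=\min\{z:\lambda(z)\ge\Lambda\}$ and $\mathcal N=\{v:z_v<z_0+3\Delta\}$. By independence,
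$$\Pr[z^\star>z_0]\le e^{-\lambda(z_0)}\le e^{-\Lambda}.$$
Outside this event, all contenders lie in $\mathcal N$. Moreover,
$$\mathbb E|\mathcal N|=\sup_{z<z_0}\lambda(z+3\Delta)\le L^3(\Lambda+1).$$
If $D<\Lambda$, both conclusions hold with $\mathcal N=[D]$.

Given the $K$ buckets, the events $\{v\in\mathcal N,\ i\in G_v\}$ are independent across $v$. Their probabilities sum to at most $L^3(\Lambda+1)/K$. A union bound over sets of $r+1$ candidates finishes the proof. ∎

### C.2 Proof of Theorem 2

Fix the dataset $x$. For the analysis, draw signs $y_{j,v}$ for all workers and candidates, including the faulty workers. The assumption on $p$ is exactly $p\le\gamma\Delta/12$. By Lemma 3 and the choice of $s$, with probability at least $1-\delta/4$ the conclusions of that lemma hold for every $v$. Call this event $\mathcal E$.

Call an input $a$ to $f_{t,v}$ *close* if it has at most $q$ zeros and differs from $(y_{j,v})_{j\in G_v}$ in at most $2q+1$ coordinates. Let $v^\star$ attain $z^\star$, and put $t^\star=\lceil z^\star/\Delta\rceil+1\le T$. Then
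$$z^\star+\Delta\le t^\star\Delta<z^\star+2\Delta .$$
On $\mathcal E$, every close input has $|\hat\mu(a)+\ell_v\Delta-z_v|\le\Delta$. This gives two facts.

**(F1)** The table $f_{t^\star,v^\star}$ returns $\textsf{stop}$ on every close input.

**(F2)** If $v$ is not a contender and $t\le t^\star$, then $f_{t,v}$ returns $\textsf{continue}$ on every close input.

**Accuracy.** The faulty workers see at most two values of each $F_{i,v}$. By 3-wise independence and a union bound, some forged bundle is accepted with probability at most $\delta/4$.

Otherwise, each faulty worker merely chooses one symbol for each of its candidates. On $\mathcal E$, every input that the server evaluates is then close. By (F1) the server stops by stage $t^\star$, and by (F2) it outputs a contender. Consequently,
$$\mu_{\hat v}\le z_{\hat v}-\Delta<z^\star+2\Delta\le\min_v\mu_v+(J+2)\Delta\le\min_v\mu_v+\alpha .$$

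**Privacy: conditioning.** Let $x'$ differ from $x$ only at a worker $i\notin\mathcal B$. We keep the definitions of $z_v$, $t^\star$, $v^\star$ and the contenders based on $x$.

Let $\omega$ consist of the buckets, their assignment to candidates, the handicaps, and the signs $y$. We use the same $\omega$ in both executions. Worker $i$ ignores its signs in $\omega$ and uses fresh signs $\tilde y_{i,v}$, drawn from $x_i$ or $x'_i$ respectively. Both executions have the correct law.

Call $\omega$ *good* if $\mathcal E$ holds and $i\in G_v$ for at most $r$ contenders. Lemma 4 with $\Lambda=\ln(4/\delta)$, together with the assumed bound on $n$, shows that $\omega$ is good with probability at least $1-3\delta/4$. Fix a good $\omega$ and any value of $\tilde y_i$.

**Privacy: what can be evaluated.** For an honest worker, the coalition holds two tokens per table. We index them by $I_j=\{\text{sent},\text{absent}\}$. For a faulty worker it holds all three, indexed by $I_j=\{-1,0,1\}$.

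Define the *pattern* of a table as the map that sends each choice of indices to $\textsf{abort}$, $\textsf{stop}$ or $\textsf{continue}$. Whether a choice aborts is determined by the indices alone. Every other choice gives a close input: it has at most $q$ zeros, at most $q$ faulty coordinates, and possibly a changed coordinate $i$.

By (F2), the patterns in stages $t\le t^\star$ therefore depend on $\tilde y_i$ only through
$$Y=\big(\tilde y_{i,v}:\ v\text{ is a contender and } i\in G_v\big),$$
which consists of at most $r$ signs.

**Privacy: simulating the view.** Let $W_t$ be the tokens of stage $t$ that the coalition holds, excluding the keys. We sample the view from the patterns of stages $t\le t^\star$, following the order of the setup.

- *Stages $t>t^\star$.* Apply Lemma 2 with $I_0=\emptyset$. Given everything generated earlier, $W_t$ has a fixed law. So $(W_t)_{t>t^\star}$ can be sampled without the data.
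- *Stage $t^\star$.* By (F1), the share $\sigma_{t^\star,v^\star}$ appears in no table entry that the coalition can reach. The other $D-1$ shares are uniform and independent of all stages $t>t^\star$. Sample them afresh. Together with the patterns, they determine the law of $(W_{t^\star},\kappa_{t^\star})$ by Lemma 2.
- *Stages $t<t^\star$, in decreasing order.* Split the already sampled $\kappa_{t+1}$ into shares. These shares and the patterns determine the law of $(W_t,\kappa_t)$, again by Lemma 2.

Finally, sample the hash functions and compute the tags of the visible bundles. This shows that, given a good $\omega$, the view is a post-processing of $Y$. The post-processing is the same for $x$ and $x'$.

The signs in $Y$ are independent. Each has likelihood ratio at most $(1+\gamma)/(1-\gamma)\le e^{3\gamma}=e^{\varepsilon/r}$, since $\gamma\le1/3$. The privacy inequality thus holds with parameters $(\varepsilon,0)$ for every good $\omega$. Averaging over $\omega$ gives $(\varepsilon,\delta)$-privacy. ∎

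## D Lower bounds under dropouts (Proof of Theorem 3)

Draw the target $u$ uniformly. An output with error at most $\alpha$ under $\mathcal U_\alpha$ has error at most $1/4$ under the uniform distribution. Let $E_u$ be the set of classifiers with the latter property.

**Examples from a subspace do not suffice.** Suppose all examples lie in a subspace $W$ of dimension at most $d-5$, with $W$ and the unlabeled examples independent of $u$. Condition on $W$ and on the restriction of $h_u$ to $W$. Then $u$ is uniform over at least $32$ values and is independent of the output $\hat h$.

If $\hat h\in E_u$, the Fourier coefficient of $(-1)^{\hat h}$ at $u$ is at least $1/2$. By Parseval's identity, this holds for at most four values of $u$. Therefore
$$\Pr[\hat h\in E_u]\le1/8. \tag{1}$$
In particular, a successful learner has $n\ge d-4\ge d/5$, and so $\delta\le1/(20nd)$.

**Starting point.** Put $\pi=p/10$, $J=\lceil40\alpha/p\rceil$ and $w=4\alpha/J\le\pi$. For subspaces $W_1,\dots,W_J$, let $P_u(W_1,\dots,W_J)$ be the following distribution. It puts weight $w$ on the uniform distribution over each $W_j$, puts the remaining weight on $0$, and labels examples by $h_u$.

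Let $\Gamma(W_1,\dots,W_J)$ be the probability that $\hat h\in E_u$, for uniform $u$, records drawn from this distribution, and independent dropouts at rate $\pi$.

When every $W_j$ equals $\mathbb F_2^d$, the marginal is $\mathcal U_\alpha$. By Markov's inequality, at most $pn$ workers drop out with probability at least $9/10$. Hence initially $\Gamma\ge0.81$.

**Halving one component.** Suppose $\dim W_j=t\ge1$. Replace $W_j$ by the kernel of a uniformly random nonzero linear functional $k$ on $W_j$.

The $2^t-1$ characters $\chi_k(a)=(-1)^{k(a)}$ have mean zero and are pairwise orthogonal under the uniform distribution on $W_j$. Conditioning on $\chi_k=1$ gives the uniform distribution on $\ker k$. Apply Lemma 1 for each fixed $u$, with $E=E_u$, and average over $u$. The expected value of $\Gamma$ changes by at most
$$nw\Big(\frac{\sinh\varepsilon}{\sqrt{2^t-1}}+2\delta\Big)\le nw\big(2^{-(t-1)/2}\sinh\varepsilon+2\delta\big).$$

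**Summing the steps.** Halve every component until it has dimension $b$. The final subspaces are independent of $u$, and their sum has dimension at most $Jb\le d-5$. By (1), the final value of $\Gamma$ is at most $1/8$. Since $Jw=4\alpha$,
$$0.685\ \le\ 4\alpha n\sum_{t=b+1}^{d}\big(2^{-(t-1)/2}\sinh\varepsilon+2\delta\big)\ \le\ 14\,\alpha n\,2^{-b/2}\sinh\varepsilon+8\alpha nd\delta .$$
The last term is at most $0.1$. As $14/0.585<24$, rearranging proves the theorem. ∎

## E Matching the bounds (Proof of the Corollary)

It suffices to prove the lower bound for realizable learning with dropouts, and the upper bound for agnostic learning with colluding Byzantine workers.

**Lower bound.** For $D<32$ the claim is trivial if $c_1$ is small. Otherwise apply Theorem 3 with $d=\lfloor\log_2D\rfloor$. Since $p\le\alpha$, we have $\lceil40\alpha/p\rceil\le41\alpha/p$, and so
$$b\ge\frac{p}{41\alpha}\log_2D-7.$$
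As $\alpha\le1/4$ and $\varepsilon\le1$, this gives $n\ge c_1D^{p/(82\alpha)}$.

**Upper bound.** Let $x_{i,v}$ indicate that hypothesis $v$ misclassifies example $i$. Run Algorithm 2 with accuracy $\alpha/2$ and
$$r=\lceil2c\rceil,\qquad J=\min\Big\{\Big\lfloor\frac{\alpha\varepsilon}{216\,rp}\Big\rfloor,\ \lceil\ln D\rceil\Big\}.$$
If $c_1\le\varepsilon/(216r)$, then $J\ge1$ and $D^{3/J}\le e^3D^{1296\,rp/(\alpha\varepsilon)}$.

For $\delta=n^{-c}/100$ we have $(4/\delta)^{1/(r+1)}\le4\sqrt n$. The requirement of Theorem 2 therefore follows from
$$\frac{\sqrt n}{\ln^2(en)}\ \ge\ CX,\qquad X=\frac{D^{3/J}\ln^3D}{\alpha^2},$$
where $C$ depends only on $\varepsilon$ and $c$. This holds for $n=\lceil(C'X)^3\rceil$ with a large enough constant $C'$, and this $n$ has the claimed form.

Finally, since $n\ge s$, Hoeffding's inequality shows that every $\mu_v$ is within $\alpha/4$ of the true error of hypothesis $v$, except with probability $2De^{-n\alpha^2/8}\le1/20$. The output thus has excess error at most $\alpha$ with probability at least $1-1/20-\delta\ge9/10$. ∎
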